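\documentclass{article}
\usepackage[a4paper,total={5.7in,8.7in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{parametrization}{Parametrization}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\polylog}{polylog}

\title{Dissecting gradient normalization in GANs:\\ an exact threshold for mode collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized stochastic gradient descent ascent (nSGDA) has been proposed as a model of why Adam succeeds at training generative adversarial networks (GANs). For a cubic discriminator and two slightly correlated modes, \citet{jelassi} proved that nSGDA recovers both modes while SGDA collapses. They attribute the difference to the two players moving at the same pace. We determine how far their result extends within its regime, in which the generator's outputs are small. With mode correlation $\gamma$, discriminator width $m$ and $B$ real samples per step, nSGDA recovers both modes with probability
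\[
\tanh\frac{\pi}{\sqrt{2\Lambda}}+o(1),\qquad \Lambda=\frac{(2^B-1)\,\gamma\sqrt{3m}}{(\log m)^3}.
\]
Otherwise it collapses to the average of the modes, as SGDA does. In dimension $d$, the advantage of nSGDA is therefore destroyed by batches of size $O(\log\log d)$, and even at batch size one by a polylogarithmic increase in width. For $B\ge\log^2 d$, we show that no adaptive choice of step lengths along the gradient direction restores it in this regime.
\end{abstract}

\section{Introduction}

GANs \citep{goodfellow} are usually trained with Adam \citep{adam}, and plain stochastic gradient descent ascent (SGDA) tends to give much worse samples. \citet{jelassi} offer an explanation in two steps. Using the grafting method of \citet{agarwal}, they observe that the length of Adam's update, attached to the direction of SGDA, matches Adam's performance. They then analyze the simplest method of this kind, nSGDA, on data with two correlated modes $u_1,u_2$. There SGDA learns only noise or $u_1+u_2$, whereas nSGDA learns both modes.

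Their two theorems have different scopes. The failure of SGDA is stated for every polylogarithmic width. The success of nSGDA is stated for width $\log d$, batch size one, and a correlation $1/\polylog(d)$ with an unspecified exponent. If nSGDA succeeds because it balances the two players, these restrictions should be removable, since normalization balances the players at every width and batch size. This leads to our question: \emph{for which widths, batch sizes and correlations does nSGDA recover both modes?}

We give an asymptotically exact answer. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item In Theorem~\ref{thm:lower}, we prove a lower bound. With probability at least $1-\tanh(\pi/\sqrt{2\Lambda})-o(1)$, every output of the generator stays $45^\circ-o(1)$ away from one of the modes throughout the run.
\item In Theorem~\ref{thm:law}, we show that this probability is exact, and we identify the trained generator in both outcomes. This extends the recovery theorem of \citet{jelassi} to the whole region $\Lambda\to0$.
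\item In Theorem~\ref{thm:any}, we extend the lower bound, for $B\ge\log^2d$, to arbitrary adaptive step lengths. These include Adam's grafted magnitude.
\end{itemize}

The mechanism is the \emph{bias} of the normalized stochastic gradient. One mode takes the lead early in training. After that, the other mode advances essentially only on batches that contain no copy of the leader. Such batches have probability $2^{-B}$, and normalization inflates their tiny gradients to full steps. These steps are shared among all $m$ neurons, and they must recruit a second neuron before the correlation hands the second mode to the first one.

\subsection{Related work}

\textbf{Training dynamics of GANs.} The closest work is \citet{jelassi}, whose model and algorithm we use. Their appendix remarks that nSGDA works at small batch size in experiments. We know of no earlier lower bound for nSGDA in their model, and of no threshold in width or batch size. \citet{limadry} exhibit a different failure of first-order training on two modes, and \citet{eide} relate mode collapse to the weighting of generated samples. \citet{balaji} prove that a wide generator helps convergence against a linear discriminator. In our setting, widening the discriminator is harmful.

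\textbf{Normalized gradient descent.} The bias of normalized stochastic gradients is usually an obstacle, removed by large batches \citep{hazan} or momentum \citep{cutkosky}. Batch size is known to change the implicit bias of Adam and of normalized steepest descent in linear classification \citep{baek,litangzou}, and the features that Adam learns in convolutional networks \citep{tang}. We compute how much of this bias a GAN needs in order to find a second mode.

\textbf{Tensor power dynamics.} Under the equation $\dot x=x^2$, the largest initial coordinate escapes while the others stay small. This principle is used by \citet{allenzhu}, \citet{ge}, \citet{benarous} and \citet{jelassi}, and we use it too. We take from \citet{jelassi} the observation that each generator neuron follows the discriminator neuron with which it is initially most correlated. We also use the conservation law for homogeneous layers \citep{du}. Our new ingredient is the race for the second mode, which we reduce to a Riccati equation.

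\subsection{Background}

\textbf{Generative adversarial networks.} A generator $G_{\mathcal V}$ minimizes, and a discriminator $D_{\mathcal W}$ maximizes,
\[
\E_{u\sim p_{data}}\log D_{\mathcal W}(u)+\E_{z\sim p_z}\log\bigl(1-D_{\mathcal W}(G_{\mathcal V}(z))\bigr).
\]

\textbf{nSGDA.} At each step, the first expectation is replaced by an average over $B$ fresh independent real samples, and the second by an average over latent samples. With $\mathbf g_{\mathcal W},\mathbf g_{\mathcal V}$ the resulting gradients, the update is
\begin{equation}\label{eq:nsgda}
\mathcal W\leftarrow\mathcal W+\eta_D\frac{\mathbf g_{\mathcal W}}{\|\mathbf g_{\mathcal W}\|},\qquad
\mathcal V\leftarrow\mathcal V-\eta_G\frac{\mathbf g_{\mathcal V}}{\|\mathbf g_{\mathcal V}\|}.
\end{equation}
A player whose gradient vanishes does not move.

\section{When does nSGDA avoid mode collapse?}

\paragraph{Notation.} Limits are taken as $d\to\infty$, logarithms are natural, and $L=\log d$. We write $v\propto u$ if $\cos(v,u)=1-o(1)$. We call $v$ \emph{noise} if $\cos(v,u_\ell)=o(1)$ for $\ell=1,2$. We fix an arbitrary constant $C_0\ge2$, and let $K$ be a sufficiently large constant depending only on $C_0$.

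\subsection{Setting}

\begin{assumption}[$p_{data}$ structure]
The data are uniform on two unit vectors $u_1,u_2\in\mathbb R^d$ with $\ip{u_1}{u_2}=\gamma\in[L^{-C_0},L^{-1/C_0}]$.
\end{assumption}

The networks are those of \citet{jelassi}:
\[
G(z)=\sum_{j=1}^{m_G}z_jv_j,\qquad D(u)=\mathrm{sigmoid}(f(u)),\qquad f(u)=a\sum_{i=1}^m\ip{w_i}{u}^3+\lambda b .
\]
As in their theory, the normalization is global: $\|\mathbf g_{\mathcal W}\|=|\mathbf g_a|+|\mathbf g_b|+\|\mathbf g_W\|$. Matrix norms are Frobenius norms.

Our lower bounds allow any number of latent samples per step, from any distribution on $\{0,1\}^{m_G}\setminus\{0\}$. To describe the final generator we use the simplest case of their latent distribution.

\begin{assumption}[$p_z$ structure, for Theorem~\ref{thm:law} only]\label{ass:z}
Each step uses one fresh latent sample, uniform on the standard basis of $\mathbb R^{m_G}$.
\end{assumption}

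\begin{parametrization}\label{par}
We run \eqref{eq:nsgda} with the following parameters.
\begin{itemize}[leftmargin=*,itemsep=1pt,label=--]
\item \textbf{Initialization}: independently, $w_i^{(0)}\sim\mathcal N(0,\mathbf I/d)$ and $v_j^{(0)}\sim\mathcal N(0,\mathbf I/d^2)$. We fix $b^{(0)}=0$, $L^{-C_0}\le|a^{(0)}|\le1$ and $L^{-C_0}\le\lambda\sqrt d\le1$.
\item \textbf{Over-parametrization}: $L\le m\le m_G\le L^{C_0}$ and $m_G/m\to\infty$.
\item \textbf{Step-sizes}: $\eta_D\le d^{-10}$ and $\eta_G=\rho\,\eta_D$.
\item \textbf{Number of iterations}: $T=\lfloor\tau/\eta_D\rfloor$, where $\tau\ge1$ and one of the following holds:
\[
\textup{(W1)}\ \ \tau\le L^{1/10},\ \ \rho\le L^{-K}e^{-\tau^4};\qquad\qquad
\textup{(W2)}\ \ \tau\le L^{C_0},\ \ \rho\le d^{-1/5}.
\]
\end{itemize}
\end{parametrization}

The nSGDA analysis in Appendices B and I of \citet{jelassi} has $B=1$, $m=L$, $m_G=L\log L$ and $\rho=1/\polylog(d)$. Its induction keeps the weights below a power of $\log\log\log d$. Window (W1) contains this regime. Window (W2) allows any polylogarithmic $\tau$, with a slower generator. In both windows the generator's neurons have norm $o(1)$, so the results concern directions, as theirs do.

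\subsection{Main results}

Let $\xi^*=\sqrt d\max_i\ip{w_i^{(0)}}{u_1}$ and $\upsilon^*=\sqrt d\max_i\ip{w_i^{(0)}}{u_2}$, with $w_i^{(0)}$ replaced by $-w_i^{(0)}$ if $a^{(0)}<0$. Define
\begin{equation}\label{eq:event}
\Delta=\Bigl|\frac1{\xi^*}-\frac1{\upsilon^*}\Bigr|,\qquad \mu=\frac1{2^B-1},\qquad \kappa^2=\frac{\gamma\sqrt{3m}}{\mu},\qquad \mathcal S=\Bigl\{\kappa\Delta<\frac\pi2\Bigr\}.
\end{equation}
The event $\mathcal S$ depends only on the initial discriminator. Lemma~\ref{lem:init} shows that, uniformly in $B\ge1$,
\begin{equation}\label{eq:law}
\Pr[\mathcal S]=\tanh\frac{\pi}{\sqrt{2\Lambda}}+o(1),\qquad \Lambda=\frac{(2^B-1)\gamma\sqrt{3m}}{(\log m)^3}.
\end{equation}
The next two theorems hold up to an exceptional event of probability $o(1)$.

\begin{theorem}[nSGDA misses a mode]\label{thm:lower}
Run nSGDA under Parametrization~\ref{par}. Outside $\mathcal S$, there is a mode $u_\ell$ such that
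\begin{equation}\label{eq:miss}
\cos\bigl(G^{(n)}(z),u_\ell\bigr)\le\frac1{\sqrt2}+o(1)\qquad\text{for all }n\le T\text{ and all }z\in\{0,1\}^{m_G}\setminus\{0\}.
\end{equation}
\end{theorem}

\begin{theorem}[The threshold is exact]\label{thm:law}
Suppose in addition that Assumption~\ref{ass:z} holds, that $\rho\ge d^{-1/4}$, and that $\tau^4/\min(B,\log L)\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Outside $\mathcal S$, each $v_j^{(T)}$ is noise or is $\propto u_1+u_2$. The generator outputs the direction $u_1+u_2$ with probability $(1+o(1))/m$.
\item On $\mathcal S$, in window \textup{(W1)}, each $v_j^{(T)}$ is noise, $\propto u_1$ or $\propto u_2$. The generator outputs the direction of each mode with probability $(1+o(1))/m$.
\end{enumerate}
\end{theorem}

The proofs are completed in Appendix~\ref{app:final}. In window (W1), under the hypotheses of Theorem~\ref{thm:law}, nSGDA thus recovers both modes with high probability if and only if $\Lambda\to0$. It collapses with high probability if and only if $\Lambda\to\infty$. This locates four limits of the recovery theorem of \citet{jelassi}.
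\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Correlation.} Take $B=1$, $m=\log d$ and $\gamma=(\log d)^{-c}$. Recovery holds for $c\ge1/2$, in agreement with their theorem, and collapse holds for $c<1/2$.
\item \textbf{Width.} For every $\gamma$, collapse holds at $B=1$ once $m\gg\gamma^{-2}\log^6(1/\gamma)$. Hence their nSGDA theorem cannot be extended to all the widths in their SGDA theorem.
\item \textbf{Batch size.} When recovery holds at $B=1$, the transition occurs at $B=\log_2\frac{(\log m)^3}{\gamma\sqrt m}+O(1)$, which is $O(\log\log d)$.
\item \textbf{Recovered mass.} Their lower bound $\tilde\Omega(1)$ on the mass of each mode cannot be raised to a constant. The true value is $(1+o(1))/m$.
\end{itemize}
The law \eqref{eq:law} does not involve $\rho$. Runs on opposite sides of the threshold can have identical step lengths for both players, so balanced updates do not suffice for recovery.

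For larger batches, a more elaborate choice of step lengths does not help either. A \emph{magnitude rule} replaces $\eta_D,\eta_G$ in \eqref{eq:nsgda} by numbers $\eta_D^{(n)},\eta_G^{(n)}\in[0,d^{-10}]$. These may depend on the modes, the initialization and all the batches, including future ones. With small enough steps, SGDA with any schedule is a magnitude rule, and so is the global version of the grafted method Ada-nSGDA of \citet{jelassi}.

\begin{theorem}[No magnitude rule helps]\label{thm:any}
Let $B\ge\log^2d$, let $C$ be any constant, and take the initialization, the widths and $(\tau,\rho)$ as in Parametrization~\ref{par}. With probability $1-o(1)$, the following holds for every magnitude rule and every $T\le d^C$. If
\[
\sum_{k<n}\eta_D^{(k)}\le\tau\quad\text{and}\quad\sum_{k<n}\eta_G^{(k)}\le\rho\sum_{k<n}\eta_D^{(k)}\qquad\text{for all }n\le T,
\]
then \eqref{eq:miss} holds for one of the modes.
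\end{theorem}

\subsection*{Why do width and batch size cause mode collapse?}

We give an informal overview. Write $x_i=\sqrt d\ip{w_i}{u_1}$ and $y_i=\sqrt d\ip{w_i}{u_2}$. Averaging over batches gives
\[
\dot x_i\simeq A_1x_i^2+\gamma A_2y_i^2,\qquad \dot y_i\simeq A_2y_i^2+\gamma A_1x_i^2,
\]
where the rates $A_1,A_2$ are common to all neurons. Suppose that initially $x_1=\xi^*>\upsilon^*=y_2$.

\textbf{Phase 1.} The normalization is dominated by the bulk of the neurons, so $A_1\simeq A_2$. Hence $1/x_1$ and $1/y_2$ decrease at the same rate. When $x_1$ escapes, $1/y_2$ is left at $\Delta$.

\textbf{Phase 2.} A batch containing $u_1$ is now spent on $x_1$. A batch without $u_1$ has its gradient divided by $(\sum_iy_i^4)^{1/2}\simeq\sqrt{3m}$. The odds of such a batch are $\mu$. In the clock $\omega=\int A_2$, this gives
\[
\frac{dy_2}{d\omega}\simeq y_2^2,\qquad\frac{dy_1}{d\omega}\simeq y_1^2+\kappa^2 .
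\]
The second neuron escapes towards $u_2$ at $\omega=\Delta$. The first follows $\kappa\tan(\kappa\omega)$ and escapes at $\omega=\pi/(2\kappa)$. The second neuron wins exactly on $\mathcal S$. The hyperbolic tangent in \eqref{eq:law} appears because the gap between two Gaussian maxima is asymptotically logistic.

\textbf{Phase 3.} The winner keeps the mode. If the first neuron has won both modes, saturation of the sigmoid equalizes $x_1$ and $y_1$. The generator then copies the directions of the discriminator's neurons.

\section{Conclusion}

We computed the probability that nSGDA recovers both modes in the model of \citet{jelassi}. The advantage of normalization there comes from batches that miss the leading mode, and it is governed by the single parameter $\Lambda$.

Like the recovery theorem that they sharpen, our results concern the period in which the generator's outputs are small. They do not rule out recovery in a later period, when generated samples reshape the discriminator. They are also asymptotic, with slowly vanishing errors, so they do not predict a numerical batch size for image models. It would be interesting to know whether Adam's coordinatewise direction avoids the threshold.

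\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2020)]{agarwal} N.~Agarwal, R.~Anil, E.~Hazan, T.~Koren, and C.~Zhang. Disentangling adaptive gradient methods from learning rates. arXiv:2002.11803, 2020.
\bibitem[Allen-Zhu \& Li(2020)]{allenzhu} Z.~Allen-Zhu and Y.~Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.
\bibitem[Baek et~al.(2025)]{baek} B.~Baek, M.~Song, and C.~Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303, 2025.
\bibitem[Balaji et~al.(2021)]{balaji} Y.~Balaji, M.~Sajedi, N.~M. Kalibhat, M.~Ding, D.~St\"oger, M.~Soltanolkotabi, and S.~Feizi. Understanding overparameterization in generative adversarial networks. arXiv:2104.05605, 2021.
\bibitem[Ben~Arous et~al.(2024)]{benarous} G.~Ben~Arous, C.~Gerbelot, and V.~Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162, 2024.
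\bibitem[Cutkosky \& Mehta(2020)]{cutkosky} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.
\bibitem[Du et~al.(2018)]{du} S.~S. Du, W.~Hu, and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In \emph{NeurIPS}, 2018.
\bibitem[Eide et~al.(2020)]{eide} A.~W.~W. Eide, E.~Solberg, and I.~K{\aa}sen. Sample weighting as an explanation for mode collapse in generative adversarial networks. arXiv:2010.02035, 2020.
\bibitem[Ge et~al.(2021)]{ge} R.~Ge, Y.~Ren, X.~Wang, and M.~Zhou. Understanding deflation process in over-parametrized tensor decomposition. In \emph{NeurIPS}, 2021.
\bibitem[Goodfellow et~al.(2014)]{goodfellow} I.~Goodfellow et~al. Generative adversarial nets. In \emph{NeurIPS}, 2014.
\bibitem[Hazan et~al.(2015)]{hazan} E.~Hazan, K.~Y. Levy, and S.~Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. arXiv:1507.02030, 2015.
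\bibitem[Jelassi et~al.(2022)]{jelassi} S.~Jelassi, D.~Dobre, A.~Mensch, Y.~Li, and G.~Gidel. Dissecting adaptive methods in GANs. arXiv:2210.04319, 2022.
\bibitem[Kingma \& Ba(2014)]{adam} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.
\bibitem[Leadbetter et~al.(1983)]{llr} M.~R. Leadbetter, G.~Lindgren, and H.~Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.
\bibitem[Li et~al.(2018)]{limadry} J.~Li, A.~Madry, J.~Peebles, and L.~Schmidt. On the limitations of first-order approximation in GAN dynamics. In \emph{ICML}, 2018.
\bibitem[Li et~al.(2026)]{litangzou} J.~Li, X.~Tang, and D.~Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.
\bibitem[Tang et~al.(2025)]{tang} X.~Tang, H.~Zhang, Y.~Cao, and D.~Zou. Understanding the generalization of stochastic gradient Adam in learning neural networks. arXiv:2510.11354, 2025.
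\end{thebibliography}

\appendix

\section{Notations}

The map $(a,W)\mapsto(-a,-W)$ preserves $D$ and commutes with the updates, so we assume $a^{(0)}>0$. Step $n$ takes place at time $t=n\eta_D$. Put
\[
M=\sqrt{2\log m},\qquad H=M^{10},\qquad\zeta=L^{-K}.
\]
The symbols $\tO,\tilde\Omega,\tilde\Theta$ hide powers of $L$ whose exponents depend on $C_0$ but not on $K$. The letters $c,C$ denote positive constants. The symbol $\epsilon$ denotes any quantity that is $O(L^{-c})$, and $A\approx A'$ means $A=(1+\epsilon)A'$. Thus $\gamma$, $m^{-c}$ and $M^C\epsilon$ are all of the form $\epsilon$. We write $x\pm E$ for a number in $[x-E,x+E]$, and $\Pi$ for the projection onto $\mathrm{span}(u_1,u_2)$. For $W$, the projection is applied to each neuron.

\paragraph{Gradient.} Let $p$ and $q=1-p$ be the fractions of $u_1$ and $u_2$ in the batch. Set $s_\ell=1-D(u_\ell)$, $\hat x_i=\ip{w_i}{u_1}$ and $\hat y_i=\ip{w_i}{u_2}$. The real samples contribute to $(\mathbf g_W,\mathbf g_a)$ the terms
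\[
r_{w_i}=3a\,(ps_1\hat x_i^2u_1+qs_2\hat y_i^2u_2),\qquad r_a=ps_1\sum_i\hat x_i^3+qs_2\sum_i\hat y_i^3 .
\]
We call the remainder of $(\mathbf g_W,\mathbf g_a)$ the \emph{fake part}. Since $|a|,\|w_i\|\le2+\tau$, its norm is $\tO(\max_z\|G(z)\|^3)$. The bias gradient is $\mathbf g_b=\lambda(ps_1+qs_2-\mathrm{avg}_zD(G(z)))$. Write $N=\|\mathbf g_{\mathcal W}\|$ and
\[
P=3aps_1\Bigl(\sum_i\hat x_i^4\Bigr)^{1/2},\qquad Q=3aqs_2\Bigl(\sum_i\hat y_i^4\Bigr)^{1/2}.
\]
Cauchy--Schwarz and homogeneity give
\begin{equation}\label{eq:basic}
P^2+Q^2\le\|r_W\|^2\le(1+\gamma)(P^2+Q^2),\qquad 3a\,r_a=\ip{\Pi W}{r_W}.
\end{equation}

\paragraph{Clean weights.} Let $\bar w_i$ be $w_i^{(0)}$ plus the sum of $\eta_Dr_{w_i}/N$ over the past steps. Put
\[
x_i=\ip{\bar w_i}{u_1},\quad y_i=\ip{\bar w_i}{u_2},\quad X=\Bigl(\sum_ix_i^4\Bigr)^{1/2},\quad Y=\Bigl(\sum_iy_i^4\Bigr)^{1/2},\quad R=Y/X,
\]
and let $x_{\max}=\max_ix_i$ and $y_{\max}=\max_iy_i$. While $a>0$, every $x_i$ and $y_i$ is nondecreasing.

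\section{Initialization conditions and two regimes of learning}

Let $(\xi_i,\upsilon_i)=\sqrt d\,(x_i(0),y_i(0))$. These are independent pairs of standard Gaussians with correlation $\gamma$. We use the classical extreme value theorem \citep[Chapters 1--2]{llr}. It states that the two largest of $m$ independent standard Gaussians, centered at $M+o(1)$ and multiplied by $M$, converge jointly to a law with a density. The limit for the largest is the Gumbel law.

\begin{lemma}\label{lem:init}
The variable $M^3\Delta$ converges in law to the distribution with distribution function $\tanh(\cdot/2)$ on $[0,\infty)$, and \eqref{eq:law} holds. With probability $1-o(1)$, after relabeling neurons and modes, we have:
\begin{enumerate}[label=\textup{(I\arabic*)},leftmargin=*]
\item $\xi_1=\xi^*>\upsilon^*=\upsilon_2$, both are $(1+o(1))M$, and $M^{-7/2}\le\Delta\le M^{-5/2}$.
\item All $|\xi_i|,|\upsilon_i|\le2M$, and $|\upsilon_1|,|\xi_2|\le M/2$. For $i\ge3$, both $\xi_i/\xi_1$ and $\upsilon_i/\upsilon_2$ are at most $1-M^{-5/2}$.
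\item The set $\mathcal J=\{i:|\xi_i|,|\upsilon_i|\le M/2\}$ omits at most $m^{4/5}$ neurons. The sums of $\xi_i^4,\xi_i^5,\xi_i^6,|\xi_i|^7$ over $\mathcal J$, divided by $m$, are $3+\epsilon$, $\epsilon$, $15+\epsilon$ and $O(1)$. The same holds for $\upsilon$.
\item The vectors $w_i^{(0)}$, the vectors $\sqrt d\,v_j^{(0)}$ and an orthonormal basis of $\mathrm{span}(u_1,u_2)$ have a Gram matrix within $d^{-0.4}$ of the identity, entrywise.
\end{enumerate}
\end{lemma}

\begin{proof}
With high probability the $\upsilon_i$ differ by $O(\gamma M)=\epsilon$ from standard Gaussians that are independent of all the $\xi_i$. Hence, before relabeling, $M(\xi^*-\upsilon^*)$ converges to a difference $Z$ of two independent Gumbel variables. This is logistic, so $\Pr[|Z|\le x]=\tanh(x/2)$. Since $\xi^*\upsilon^*/M^2\to1$, we get $M^3\Delta\to|Z|$. The limit is continuous, so the distribution functions converge uniformly. As $\kappa^2=\Lambda M^6/8$, the event $\mathcal S$ equals $\{M^3\Delta<\pi\sqrt{2/\Lambda}\}$. This proves \eqref{eq:law}.

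In the same coupling, the relative gap between the top two entries of either list has order $M^{-2}$ in probability. The other coordinate of a maximizing neuron is bounded in probability. This gives (I1) and (I2). Item (I3) follows from $\Pr[|\xi_i|>M/2]\le2m^{-1/4}$ and the inequalities of Markov and Chebyshev. Item (I4) is Gaussian concentration.
\end{proof}

Fix $\delta\in(0,1/2)$. We distinguish two regimes:
\[
\text{\emph{collapse}: }\ \kappa\Delta\ge(1+\delta)\pi/2,\qquad\qquad\text{\emph{recovery}: }\ \kappa\Delta\le(1-\delta)\pi/2 .
\]
Since $\log|Z|$ has a bounded density, the remaining event has probability $O(\delta)+o(1)$, uniformly in $\kappa$. It suffices to prove the theorems in these two regimes for each fixed $\delta$, and then let $\delta\to0$ slowly. In the recovery regime we always assume (W1).

\section{Critical lemmas}

The first lemma is deterministic, given the initialization conditions.

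\begin{lemma}[The fake part is negligible]\label{lem:fake}
Let $\sigma=\min(1,d^{-1/2}+t)$. Let $\lambda_t=0$ for $t\le L^{1/10}$ and $\lambda_t=\lambda/2$ afterwards. At every step with $t\le\tau$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $a>0$ and $3a^2\ge\|\Pi W\|^2+(a^{(0)})^2$;
\item $x_{\max},y_{\max}=\tilde\Theta(\sigma)$ and $\|w_i-\bar w_i\|\le\zeta^2t$;
\item $N\approx\sqrt{P^2+Q^2}+|r_a|+\lambda_t$ and $|r_a|\le\|r_W\|\,\|\Pi W\|/(3a)\le\|r_W\|/\sqrt3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the step. Items (a) and (b) hold initially. Assume that they hold now. The bound on $r_a$ follows from \eqref{eq:basic} and (a). We also have
\[
P+Q=\tilde\Omega\bigl((ps_1+qs_2)\sigma^2\bigr),\qquad\|G(z)\|=\tO(d^{-1/2}+\rho\sigma).
\]
So the fake part is $\tO(\sigma^2(d^{-1/2}+\rho^3))$. The logits $f(u_\ell)$ and $f(G(z))$ are $\tO(\sigma^3)+O(\lambda t)=\tO(\sigma^2)$, and hence $|\mathbf g_b|=\tO(\lambda\sigma^2)$.

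Suppose that $t\le\tau_1:=\min(\tau,L^{1/10})$. Then $f(u_\ell)\le(1+t)(t+o(1))^3+o(1)\le3\tau_1^4$, so $s_\ell\ge e^{-3\tau_1^4}/2=d^{-o(1)}$. In both windows $\rho\le\zeta e^{-\tau_1^4}$. The fake part and $|\mathbf g_b|$ are therefore $\tO(\zeta^3)(P+Q)$.

Suppose that $t>L^{1/10}$, so that we are in (W2). The fake part is $\tO(d^{-3/5})$, and $D(G(z))\approx1/2$. If $ps_1+qs_2\ge d^{-1/10}$, then $P+Q=\tilde\Omega(d^{-1/10})$ dominates both $|\mathbf g_b|$ and $\lambda$. Otherwise $|\mathbf g_b|\approx\lambda/2$.

In all cases (c) holds and the fake part is at most $\zeta^2N$. This propagates the bound on $w_i-\bar w_i$. By \eqref{eq:basic}, one step changes $3a^2-\|\Pi W\|^2$ by $\tO(\eta_D\zeta^2)+O(\eta_D^2)$. The total change is $\tO(\zeta^2)=o((a^{(0)})^2)$, and a single step is too short to change the sign of $a$. This propagates (a).

Finally, for $t\le1$, each step raises $\sum_ix_i$ by at least $\eta_D\gamma(P+Q)/N\ge\eta_D\gamma/3$. Hence
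\[
x_{\max}\ge\max\bigl\{d^{-1/2},\ \gamma\min(t,1)/(3m)-2Md^{-1/2}\bigr\}=\tilde\Omega(\sigma).
\]
The upper bound follows from the step lengths. The same argument applies to $y_{\max}$.
\end{proof}

Divide the steps into blocks of $\lceil d^{-5}/\eta_D\rceil$ consecutive steps. From now on $\bar w_i(t)$ is the linear interpolation of its values at the ends of blocks. An incomplete last block moves the parameters by $O(d^{-5})$ and can be ignored. Let $A_1,A_2$ be the averages of $3aps_1/N$ and $3aqs_2/N$ over the current block. Put
\[
E=\zeta\min(1,x_{\max},y_{\max}),\qquad\alpha=A_1X,\qquad\beta=A_2Y .
\]
By Lemma~\ref{lem:fake}(b), $\hat x_i$ and $\hat y_i$ stay within $\zeta^2t+O(d^{-5})\le E$ of $x_i(t)$ and $y_i(t)$ throughout the block. We therefore have the exact relation
\begin{equation}\label{eq:ode}
\frac{d\bar w_i}{dt}=A_1(x_i\pm E)^2\,u_1+A_2(y_i\pm E)^2\,u_2 .
\end{equation}
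The numbers $\alpha$ and $\beta$ measure the motion spent on each mode.

\begin{lemma}[Share of each mode]\label{lem:share}
With probability $1-o(1)$, at all times,
\begin{equation}\label{eq:share}
\alpha=(1+\epsilon)\E[P/N]+O(1/d),\qquad\beta=(1+\epsilon)\E[Q/N]+O(1/d).
\end{equation}
Here the expectation is over $p$, the parameters are frozen, and $N$ stands for the expression in Lemma~\ref{lem:fake}(c). Consequently $\alpha+\beta\le2$, and:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For $t\le L^{1/10}$, we have $\alpha+\beta\ge c$ and $\alpha,\beta\ge\mu/5-O(1/d)$.
\item For $t\le d^{-1/4}$, we have $A_2/A_1\approx\varphi(R)/R$, where $\varphi$ satisfies
\begin{equation}\label{eq:phi}
\Bigl|\log\frac{\varphi(R)}R\Bigr|\le|\log R|,\qquad\text{and}\qquad\mu\le\varphi(R)\le\mu+CR\ \text{ if }R\le2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The parameters move by $O(d^{-5})$ in a block. Up to factors $1+\epsilon$, the ratios $P/N$ and $Q/N$ are thus functions of $p$ with values in $[0,1]$, determined at the start of the block. Each block has at least $d^5$ steps, and there are at most $d^6$ blocks. Hoeffding's inequality and a union bound give \eqref{eq:share}.

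For (i), we have $N\le3(P+Q)$. The batch $p=1$ has probability $2^{-B}\ge\mu/2$ and gives $P/N\ge1/2$. The batch $p=0$ gives the bound on $\beta$.

For (ii), we have $s_1\approx s_2\approx1/2$ and $|r_a|=\epsilon\|r_W\|$. Also $R=\tilde\Theta(1)$, so the additive errors in \eqref{eq:share} are negligible. Thus $\beta/\alpha\approx\varphi(R)$, where
\[
\varphi(R)=\E\Bigl[\frac{qR}{\sqrt{p^2+q^2R^2}}\Bigr]\Big/\ \E\Bigl[\frac{p}{\sqrt{p^2+q^2R^2}}\Bigr].
\]
The ratio $\sqrt{p^2+q^2R^2}/\sqrt{p^2+q^2}$ lies between $1$ and $R$, and $(p,q)$ is exchangeable. This gives the first bound in \eqref{eq:phi}. Next,
\[
\E[\mathbf 1_{p>0}/p]\le\E[2B/(Bp+1)]\le4 .
\]
So the numerator of $\varphi$ lies in $[2^{-B},2^{-B}+4R]$. For $R\le2$, the denominator lies between $\max(1/4,\,1-2^{-B}-4R)$ and $1-2^{-B}$. This gives the second bound.
\end{proof}

The rest of the analysis of the discriminator is deterministic. Let $I_\ell(t)=\int_0^tA_\ell$.

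\begin{lemma}[Comparison with the leader]\label{lem:budget}
We have $I_1\le(1+\epsilon)/x_{\max}(0)$ at all times. If $h\ge0$ is nondecreasing and $h\le\theta x_{\max}$ on $[t',t]$, then $\int_{t'}^tA_1h^2\le4\theta h(t)$. The same holds for $I_2$, $A_2$ and $y_{\max}$.
\end{lemma}

\begin{proof}
By \eqref{eq:ode}, $\dot x_{\max}\ge(1-\zeta)^2A_1x_{\max}^2$ almost everywhere. Integration gives the first claim. It also bounds the integral by $2\int_0^\infty\min(h(t),\theta x)^2x^{-2}\,dx=4\theta h(t)$.
\end{proof}

\section{Proof of the learning process}

In Stages 1 to 3 we use \emph{rescaled units}: we multiply the coordinates, $E$ and time by $\sqrt d$, and divide $A_1,A_2$ by $d$. This preserves \eqref{eq:ode}, $\alpha$, $\beta$ and Lemma~\ref{lem:budget}. The initial coordinates become $(\xi_i,\upsilon_i)$, and $I_1,I_2\le(1+o(1))/M$.

Let $t_1$ be the first time at which some coordinate reaches $H$. Let $t_2\ge t_1$ be the first time at which $y_{\max}=H$. By Lemma~\ref{lem:fake}(b), $t_2$ comes before the original time $d^{-1/4}$. So Lemma~\ref{lem:share}(ii) applies on $[0,t_2]$, where also $E\le\zeta H=\epsilon$.

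\subsection{Stage 1: the first mode is found}

\begin{lemma}\label{lem:s1}
On $[0,t_2]$, all coordinates other than $x_1,y_1,y_2$ have modulus at most $M^4$. Moreover $Y^2=(3+o(1))m$ and $X^2=x_1^4+(3+o(1))m$. At time $t_1$ we have $x_1=H$ and $|y_1|\le2M$. On $[t_1,t_2]$, with $\omega=I_2(t)-I_2(t_1)$,
\begin{equation}\label{eq:y2}
1/y_2=\Delta-\omega+O(M^{-4}).
\end{equation}
\end{lemma}

\begin{proof}
Consider a neuron while both of its coordinates are at most $H$, and $t\le t_2$. Then $\dot x_i=A_1x_i^2+e$ with $\int|e|=\epsilon$. The quantity $\Phi=x_i(1-I_1\xi_i)-\xi_i$ vanishes initially and satisfies
\[
\dot\Phi=A_1x_i\Phi+e\,(1-I_1\xi_i).
\]
Since $\dot x_i\ge A_1x_i^2/2$ when $x_i\ge1$, we have $\int A_1\max(x_i,0)\le I_1+2\log H$. Gr\"onwall's inequality gives $|\Phi|\le CH^2\epsilon=\epsilon$. The same argument applies to $y_i$, so
\begin{equation}\label{eq:explicit}
x_i(1-I_1\xi_i)=\xi_i+\epsilon,\qquad y_i(1-I_2\upsilon_i)=\upsilon_i+\epsilon .
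\end{equation}
For $i\ge3$, (I2) and Lemma~\ref{lem:budget} show that both parentheses are at least $M^{-5/2}/2$. These neurons therefore stay below $M^4$ in modulus. Thus \eqref{eq:explicit} holds up to $t_2$ for $i\ge2$, and up to $t_1$ for $i=1$. By (I2), it gives $|x_2|\le2M$ up to $t_2$ and $|y_1|\le2M$ up to $t_1$.

For $i\in\mathcal J$ we have $|I_1\xi_i|\le0.6$, and so
\[
x_i^4=\xi_i^4+4I_1\xi_i^5+10I_1^2\xi_i^6+O(M^{-3}|\xi_i|^7)+\epsilon .
\]
The coordinates outside $\mathcal J$, other than $x_1$, contribute at most $m^{4/5}H^4=\epsilon m$ to $X^2$ or $Y^2$. By (I3),
\begin{equation}\label{eq:XY}
\frac{X^2-x_1^4}m=3+150I_1^2+O(M^{-3}),\qquad\frac{Y^2}m=3+150I_2^2+O(M^{-3}).
\end{equation}
On $[0,t_1]$ this gives $R=1+O(M^{-2})$, so $|I_1-I_2|=O(M^{-3})$ by \eqref{eq:phi}. Substituting this back into \eqref{eq:XY} gives $R=1+O(M^{-3})$, and hence $|I_1-I_2|=O(M^{-4})$.

It follows that $1/y_2=1/\upsilon_2-I_2+\epsilon\ge\Delta-O(M^{-4})>1/H$ on $[0,t_1]$. So the coordinate that reaches $H$ is $x_1$. Then $I_1(t_1)=1/\xi_1-1/H+\epsilon$, and \eqref{eq:y2} follows.
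\end{proof}

\subsection{Stage 2: the race for the second mode}

Set $k=1$ in the collapse regime and $k=2$ in the recovery regime.

\begin{lemma}\label{lem:s2}
At time $t_2$ we have $x_1\ge H$ and $y_k=H$. All other coordinates have modulus at most $M^4$.
\end{lemma}

\begin{proof}
On $[t_1,t_2]$ we have $R\le2$. By \eqref{eq:ode} and Lemmas~\ref{lem:share} and~\ref{lem:s1},
\begin{equation}\label{eq:riccati}
\frac{dy_1}{d\omega}=y_1^2+\epsilon+F,\qquad F=\gamma\frac{A_1}{A_2}(x_1\pm E)^2=(1+o(1))\,\frac{x_1^2}{X}\,\frac{\gamma\sqrt{3m}}{\varphi(R)} .
\end{equation}

\emph{Recovery.} Let $\kappa_+=\max(\kappa,M^2)$. By (I1), $\kappa_+\Delta\le(1-\delta)\pi/2$. Since $\varphi\ge\mu$ and $x_1^2\le X$, we have $F\le(1+o(1))\kappa_+^2$. So $\arctan(y_1/\kappa_+)$ starts at $o(1)$, and its derivative in $\omega$ is at most $(1+o(1))\kappa_+$. By \eqref{eq:y2}, $\omega\le(1+o(1))\Delta$. The arctangent therefore stays below $(1-\delta/2)\pi/2$. Hence $|y_1|\le C\kappa_+/\delta\le M^4$, and it is $y_2$ that reaches $H$.

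\emph{Collapse.} Let $\kappa_-=\min(\kappa,M^4)$. By (I1), $\kappa_-\Delta\ge(1+\delta)\pi/2$ and $\kappa_-\ge M^{5/2}$. Let $\mu_0=\max(\mu,\gamma)$. We first bound the clock $\omega$ while $x_1^2\le H\sqrt m/\mu_0$. Since $1/R\le C(1+x_1^2/\sqrt m)$, the bound \eqref{eq:phi} gives
\[
\frac{d\omega}{dx_1}\le\frac{2A_2}{A_1x_1^2}\le\frac{C(\mu/R+1)}{x_1^2}\le C\Bigl(\frac\mu{\sqrt m}+\frac1{x_1^2}\Bigr).
\]
Integrating from $x_1=H$ gives $\omega\le C(\sqrt H\,m^{-1/4}+1/H)=O(1/H)$ during this period.

Once $x_1^2\ge H\sqrt m/\mu_0$, we have $x_1^2/X=1-o(1)$ and $R=O(\mu_0/H)$. Then $\varphi(R)\le(1+o(1))\mu_0$, and
\[
F\ge(1-o(1))\min(\kappa^2,\sqrt{3m})\ge(1-o(1))\kappa_-^2 .
\]
From then on, $\arctan(y_1/\kappa_-)$ increases at rate at least $(1-o(1))\kappa_-$, from a value of at least $-o(1)$. It cannot exceed $\pi/2$, so
\[
\omega(t_2)\le O(1/H)+(1+o(1))\frac{\pi}{2\kappa_-}\le(1-\delta/3)\Delta .
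\]
By \eqref{eq:y2}, $y_2\le4/(\delta\Delta)\le M^4$. So it is $y_1$ that reaches $H$.
\end{proof}

\subsection{Stage 3: the winners keep their modes}

We state the outcome in the original units.

\begin{lemma}\label{lem:s3}
Let $U_i=\bar w_i-w_i^{(0)}$ for $i\in\{1,k\}$, and $U_i=0$ otherwise. For all $t\le\tau$,
\begin{equation}\label{eq:structure}
w_i=w_i^{(0)}+U_i+O(\zeta).
\end{equation}
In the recovery regime, $\gamma\le L^{-0.49}$, $U_1=x_1u_1+O(\gamma x_1+\zeta)$ and $U_2=y_2u_2+O(\gamma y_2+\zeta)$.

Write $x=x_1$ and $y=y_k$. In both regimes, for $t\ge2d^{-1/4}$,
\begin{equation}\label{eq:two}
X\approx x^2,\quad\sum_i\hat x_i^3\approx x^3,\quad f(u_1)=ax^3+\epsilon,\quad(1-\epsilon)\alpha\le\dot x\le\alpha+\epsilon(\alpha+\beta),
\end{equation}
and the symmetric statements hold for $y$.
\end{lemma}

\begin{proof}
Before $t_2$, the weights have moved by at most $d^{-1/4}$ in the original units, so there is nothing to prove. After $t_2$ we work in rescaled units. The function $h=2M^4+E$ is nondecreasing, and $h\le3M^{-6}\min(x_{\max},y_{\max})$.

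Take $i\notin\{1,k\}$. As long as $|x_i|,|y_i|\le h$, each of these coordinates has increased since $t_2$ by at most $4\int(A_1+A_2)h^2$. This is $o(h)$ by Lemma~\ref{lem:budget}. The coordinates are nondecreasing and start with modulus at most $h/2$. So $|x_i|,|y_i|\le h$ for the whole run. In the original units $h\le2\zeta$, which proves \eqref{eq:structure}.

In the recovery regime, $\kappa\le\pi/(2\Delta)$ gives
\begin{equation}\label{eq:gammamu}
\gamma\le3M^7\mu/\sqrt m .
\end{equation}
In particular $\gamma\le L^{-0.49}$ and $\gamma/\mu=\epsilon$. We maintain the hypothesis
\begin{equation}\label{eq:hyp}
|y_1|\le h+2\gamma x_1,\quad|x_2|\le h+2\gamma y_2,\quad\gamma x_1\le y_2/M,\quad\gamma y_2\le x_1/M .
\end{equation}
Equation \eqref{eq:ode} gives $\dot y_1\ge\gamma\dot x_1$, so $\gamma x_1(t_2)\le2M^4$ by Lemma~\ref{lem:s2}. Also $\gamma y_2(t_2)=\epsilon$. Thus \eqref{eq:hyp} holds strictly at $t_2$.

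While \eqref{eq:hyp} holds, $x_{\max}=x_1$, $y_{\max}=y_2$ and $Y\le C(y_2^2+\sqrt m\,M^8)$. By Lemma~\ref{lem:share}(i) and $y_2\ge H$,
\begin{equation}\label{eq:speed}
\dot y_2\ge\frac{\beta y_2^2}{2Y}\ge\frac{c\mu}{1+\sqrt m\,M^8/y_2^2}\ge\frac{c\mu M^{12}}{\sqrt m}.
\end{equation}
Since $\dot x_1\le3$, \eqref{eq:gammamu} gives $\gamma\dot x_1\le CM^{-5}\dot y_2$. Hence $\gamma x_1\le CM^{-5}y_2$, which improves the third inequality. Next let $h_1=h+2\gamma x_1\le3y_2/M$. We have $\dot y_1\le\gamma\dot x_1+4A_2h_1^2$, so Lemma~\ref{lem:budget} gives
\[
|y_1|\le M^4+\gamma x_1+o(h_1)\le(1/2+o(1))h_1 .
\]
This improves the first inequality. The other two are symmetric, so \eqref{eq:hyp} holds throughout.

Return to the original units. For $t\ge d^{-1/4}$, Lemma~\ref{lem:fake}(b) gives $h\le2\zeta\min(1,x,y)$. In the recovery regime, the middle bound in \eqref{eq:speed} and its symmetric version then give $\dot x,\dot y\ge c\mu$. So $c\mu\le x/y\le C/\mu$ for $t\ge2d^{-1/4}$, and \eqref{eq:hyp} yields $y_1=\epsilon y$ and $x_2=\epsilon x$. This proves \eqref{eq:two}. The error in the logit is $\tO(\zeta)$, plus $O(\tau^4\gamma^3)=\epsilon$ in the recovery regime.
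\end{proof}

\subsection{Stage 4: saturation}

We now stay in the original units.

\begin{lemma}\label{lem:s4}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item In the collapse regime, either $y\le x+o(1+x)$ for all $t\le\tau$, or $x\le y+o(1+y)$ for all $t\le\tau$.
\item In both regimes, if $t\le\tau$ and $t^4/\min(B,\log L)\to\infty$, then $x(t)\to\infty$ and $y(t)/x(t)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t\ge2d^{-1/4}$, suppose that $\theta=y/x\ge1$, and put $R'=s_2y^2/(s_1x^2)$. By \eqref{eq:two}, a batch with fractions $(p,q)$ has
\[
\frac PN\approx\frac{3ap}{3a\sqrt{p^2+q^2R'^2}+px+qR'y+\lambda_t/(s_1x^2)} .
\]
The equally likely batch with fractions $(q,p)$ has
\[
\frac QN\approx\frac{3ap}{3a\sqrt{p^2+q^2/R'^2}+py+qx/R'+\lambda_t/(s_2y^2)} .
\]
Term by term, the first denominator is at most $\Gamma=\max(1,R'^2\theta)$ times the second. So $\beta\le(1+\epsilon)\Gamma\alpha+O(\Gamma/d)$ by \eqref{eq:share}.

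The derivative of $\log\mathrm{sigmoid}(-f)$ is at most $-1/2$ for $f\ge0$. Also $a\ge y/2$ by Lemma~\ref{lem:fake}(a). Therefore
\[
R'^2\theta=(s_2/s_1)^2\theta^5\le(1+\epsilon)\exp\bigl(5\log\theta-\tfrac12y^4(1-1/\theta)\bigr).
\]
Using $\log\theta\le(1-1/\theta)(1+\log\theta)$ and \eqref{eq:two}, we obtain
\begin{align}
\dot y-\dot x&\le\bigl(C(\theta-1)+\epsilon\bigr)\dot x+O(1/d)&&\text{if }1\le\theta\le2,\label{eq:bal1}\\
\dot y-\dot x&\le\epsilon\,\dot x+O(1/d)&&\text{if }\theta\ge1\text{ and }y^4\ge10(1+\log\theta).\label{eq:bal2}
\end{align}
The same bounds hold with $x$ and $y$ exchanged.

(a) If $\min(x,y)$ never reaches $1/M$, the claim follows from monotonicity. Otherwise consider the time at which it does, and suppose by symmetry that $y\le x$ then. Before that time, $y\le1/M$. Afterwards, apply \eqref{eq:bal1} to $(y-x)_+$ while $1/M\le x\le3$. Gr\"onwall's inequality amplifies the errors by at most $(3M)^C$, so $(y-x)_+=\epsilon$. Once $x\ge3$, \eqref{eq:bal2} applies whenever $1\le\theta\le2$. Hence $y-x\le\epsilon x$ for the rest of the run. In particular $\theta$ never reaches $2$, which justifies the use of these bounds.

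(b) For $t\ge1$, Lemma~\ref{lem:fake}(b) gives $|\log(y/x)|=O(\log L)$. If $B\le\log L$ and $1\le t\le L^{1/10}$, Lemma~\ref{lem:share}(i) improves this to $O(B)$. The same lemma gives $x+y\ge c\min(t,L^{1/10})$. So after time $t_3=C\min(B,\log L)^{1/4}$, the bound \eqref{eq:bal2} applies to whichever of $x,y$ is larger. It follows that $|x-y|\le O(t_3)+\epsilon(x+y)$, which proves (b).
\end{proof}

\section{Proof of the final theorems}\label{app:final}

\subsection{Proof of Theorem~\ref{thm:lower}}

We are in the collapse regime. Name the modes so that the first alternative of Lemma~\ref{lem:s4}(a) holds. The negative gradient in $v_j$ is the average over the latent samples of
\[
3a\,z_j\,D(G(z))\sum_i\ip{w_i}{G(z)}^2w_i .
\]
So every step adds to $v_j$ a nonnegative combination of the current $w_i$. Fix a step and a latent vector $z\ne0$. There are coefficients $c_{i,n}\ge0$, with totals $c_i=\sum_nc_{i,n}$, such that by \eqref{eq:structure},
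\[
G(z)=\Xi+U+O\Bigl(\zeta\sum_ic_i\Bigr),\qquad\Xi=\sum_jz_jv_j^{(0)}+\sum_ic_iw_i^{(0)},\qquad U=\sum_nc_{1,n}U_1^{(n)} .
\]
By (I4), $\|\Xi\|\ge\frac12(\sum_ic_i^2)^{1/2}$ and $\|\Pi\Xi\|=o(\|\Xi\|)$. The error term is thus $o(\|\Xi\|)$, and $\|G(z)\|^2=(1+o(1))(\|\Xi\|^2+\|U\|^2)$. Lemma~\ref{lem:s4}(a) gives
\[
\ip U{u_2-u_1}\le o(1)\sum_nc_{1,n}\bigl(1+\ip{U_1^{(n)}}{u_1}\bigr)=o(c_1+\|U\|).
\]
Hence $\ip{G(z)}{u_2-u_1}\le o(\|G(z)\|)$, and
\[
\ip{G(z)}{u_2}\le\tfrac12\ip{G(z)}{u_1+u_2}+o(\|G(z)\|)\le\bigl(1/\sqrt2+o(1)\bigr)\|G(z)\| .
\]
All the estimates are uniform in the step and in $z$.\qed

\subsection{Proof of Theorem~\ref{thm:law}}

Let $i(j)=\arg\max_i\ip{w_i^{(0)}}{v_j^{(0)}}$ and $\hat w_i=w_i/\|w_i\|$. Given $W^{(0)}$, the vectors $d\,(\ip{w_i^{(0)}}{v_j^{(0)}})_{i\le m}$ are independent over $j$. By (I4), each is within total variation $d^{-0.3}$ of a standard Gaussian vector. The following facts therefore hold with probability $1-o(1)$.
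\begin{itemize}[leftmargin=*,itemsep=1pt]
\item For every $j$, all these inner products are $\tO(1/d)$, and the largest is at least $1/d$. The others are at most $1-\vartheta$ times the largest, where $\vartheta=(m_Gm^2L^2)^{-1}$.
\item Each of the neurons $1$ and $2$ equals $i(j)$ for a fraction $(1+o(1))/m$ of the indices $j$. Here we use $m_G/m\to\infty$.
\end{itemize}
By Hoeffding's inequality, we may also assume that each latent vector is drawn in a fraction $(1+o(1))/m_G$ of the steps of every block.

\begin{lemma}\label{lem:follow}
Fix $j$, and write $v=v_j$ and $i^*=i(j)$. Let $\nu$ be the path length of $v$ so far. Let $\bar v$ be the sum of $\eta_G\hat w_{i^*}$ over the past steps that updated $v$. At the end of the run, $\|v-\bar v\|=o(\nu)$.
\end{lemma}

\begin{proof}
We have $\nu=(1+o(1))\rho t/m_G+O(d^{-5})$. An update adds to $v$ the vector $e\sum_i\ip{w_i}v^2w_i$, where $e>0$ is chosen to make its length $\eta_G$.

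\emph{The period $\nu\le\nu_0:=d^{-0.4}$.} Since $\rho\ge d^{-1/4}$, we have $t=\tO(d^{1/4}(\nu+d^{-5}))=\tO(d^{-0.15})$. Let $\psi_i$ be $\ip{w_i^{(0)}}{v^{(0)}}$ plus the sum of the coefficients $e\ip{w_i}v^2$ used so far. Then $\psi_{\max}=\max_i\psi_i=\tilde\Theta(\nu+1/d)$. By (I4) and $\|w_i-w_i^{(0)}\|\le t$,
\[
|\ip{w_i}v-\psi_i|\le2td^{-1/2}+\tO(d^{-0.15})\nu\le d^{-0.1}\psi_{\max}.
\]
Interpolate linearly between updates. While $\psi_{i^*}$ is the maximum, each nonnegative ratio $\theta=\psi_i/\psi_{i^*}$ satisfies
\[
\frac{d\theta}{d\log\psi_{i^*}}=\theta^2-\theta+O(d^{-0.1}).
\]
The right side is at most $-\theta(1-\theta)/2$ for $\theta\in[d^{-0.09},1-\vartheta]$. So $\psi_{i^*}$ remains the maximum. It grows by a factor $\tilde\Theta(d^{0.6})$, so all the other ratios are at most $d^{-0.09}$ when $\nu=\nu_0$. A negative $\psi_i$ has modulus $\tO(1/d)$, by monotonicity. Hence the neurons $i\ne i^*$ have contributed a total length $O(d^{-0.08}\nu_0)$. Since $\|v^{(0)}\|=O(d^{-0.1}\nu_0)$, we get $\|v-\bar v\|=O(d^{-0.08}\nu_0)$ at that moment.

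\emph{The period $\nu\ge\nu_0$.} Put $\chi=C\sqrt m\,\zeta$ in the collapse regime, and $\chi=C(\gamma+\sqrt m\,\zeta)$ in the recovery regime. In both cases $\tau^3\chi=o(1)$. By Lemma~\ref{lem:s3} and (I4), the Gram matrix of the $\hat w_i(t)$ has operator norm at most $2$, and for $t'\le t$,
\[
\sum_{i\ne i^*}\ip{\hat w_i(t)}{\hat w_{i^*}(t')}^2\le\chi^2,\qquad\ip{w_{i^*}(t)}{\hat w_{i^*}(t')}\ge\frac12 .
\]
The last bound uses $\ip{U_i(t)}{U_i(t')}\ge\|U_i(t')\|^2$, which holds because the increments of $U_i$ are nonnegative combinations of $u_1,u_2$. Also $1/2\le\|w_i\|\le3\tau$.

As long as $\|v-\bar v\|\le\chi\nu$, these bounds give
\[
\ip{w_{i^*}}v\ge\nu/3,\qquad\sum_{i\ne i^*}\ip{w_i}v^2\|w_i\|\le C\tau^3\chi^2\nu^2 .
\]
The unit direction of the next update is then $\hat w_{i^*}+O(\tau^3\chi^2)=\hat w_{i^*}+o(\chi)$. So the bound $\|v-\bar v\|\le\chi\nu$ persists.
\end{proof}

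Thus $v_j^{(T)}/\nu$ is within $o(1)$ of the time average of $\hat w_{i(j)}$. If $i(j)\notin\{1,k\}$, this is noise by \eqref{eq:structure}. For the other indices, Lemma~\ref{lem:s4}(b) applies on all but a fraction $o(1)$ of $[0,\tau]$. At those times, Lemma~\ref{lem:s3} gives $w_1\propto u_1+u_2$ in the collapse regime. It gives $w_1\propto u_1$ and $w_2\propto u_2$ in the recovery regime. The count of the indices with $i(j)\in\{1,2\}$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:any}}

By Hoeffding's inequality, with probability $1-o(1)$, the first $d^C$ batches all have $p=1/2+O(L^{-1/2})$. Fix such batches and an initialization as in Lemma~\ref{lem:init}. The rest of the argument is deterministic, so it applies to all magnitude rules at once.

Define time as the sum of the past $\eta_D^{(n)}$. The proof of Lemma~\ref{lem:fake} applies unchanged, because the steps are at most $d^{-10}$ and the generator has moved by at most $\rho t$. Take each step of positive length as its own block. Then \eqref{eq:ode} holds, and \eqref{eq:share} holds with the law of $p$ replaced by the point mass at $1/2$. This law is symmetric and gives $\varphi(R)=R$. So Lemma~\ref{lem:share} holds with $\mu=0$.

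We are therefore in the collapse regime, with $\kappa=\infty$, $\kappa_-=M^4$ and $\mu_0=\gamma$. Lemmas~\ref{lem:s1}, \ref{lem:s2}, \ref{lem:s3} and~\ref{lem:s4}(a) apply for as long as the run lasts. If the run ends before time $2d^{-1/4}$, then \eqref{eq:structure} and Lemma~\ref{lem:s4}(a) are immediate. The proof of Theorem~\ref{thm:lower} uses only these two facts, (I4), and the nonnegativity of $a$ and of the generator's step lengths. It gives \eqref{eq:miss}.\qed

\end{document}
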